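# Two view learning: SVM-2K, Agreement and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When two views of the data are available, SVM-2K trains a Support Vector Machine in each and penalises their disagreement in the 1-norm. This raises the question of how much generalisation the observed agreement can certify. The bound of Farquhar et al. first inflates the observed disagreement by the complexity of the unconstrained class, which can cancel the whole benefit. We remove this inflation without using unlabelled data. We then give a formula in the kernel matrices that determines the resulting Rademacher complexity on every sample of size $\ell$ to within a factor $O(\sqrt{\ln\ell})$. Finally we prove a fast rate bound in which the radius of the data is replaced by the radius that survives the agreement constraint. Lower bounds show that the logarithmic factors are necessary. On a problem where the original bound, the Rademacher bounds for quadratic co-regularisation and the optimal single view margin bound all stay above a constant, our bound is $O(\ln^3\ell/\ell)$.

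## 1 Introduction

Many learning problems offer two descriptions of each example, such as a document in two languages or an image under two feature detectors. If both contain the signal while their noise is unrelated, then functions that agree across the descriptions have little room to fit the noise. Farquhar, Hardoon, Meng, Shawe-Taylor and Szedmak [5] built SVM-2K on this idea. Their main result, Theorem 3 of [5], bounds its error through the Rademacher complexity of a class of approximately agreeing functions.

Later analyses have mostly measured agreement on additional unlabelled data, as in [3, 19]. For a quadratic penalty Rosenberg and Bartlett [15] determined the complexity up to a constant. Sindhwani and Rosenberg [16] identified the corresponding kernel, which also gives localised bounds. Related results cover many views [13], a squared insensitive penalty [17] and PAC-Bayes analysis [18]. For a single view, Larsen and Schalburg [10] obtained the optimal margin bound, matching a lower bound of Grønlund, Kamma and Larsen [7].

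These results leave a gap for SVM-2K itself. A quadratic penalty can be large because of a few points that the 1-norm would tolerate, and a single view bound takes no account of agreement. The bound of [5] does use the 1-norm, but the allowance it adds to the disagreement is of constant order when the individual views are too rich to have useful bounds of their own.

This paper strengthens the bound of [5] in three ways.

- Theorem 3 uses the observed disagreement with no allowance. On every sample its complexity term, averaged over a random split, is at most four times the original one, and it can be smaller by a factor of order $\sqrt{\ell/\ln\ell}$.
- Theorem 4 evaluates this complexity from both sides by a trace formula. It is the 1-norm counterpart of the result of [15].
- Theorem 5 turns agreement into a fast rate. Ignoring the agreement in it gives back the optimal bound of [10] for a given margin.

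The next section recalls the algorithm. We then describe a problem that separates the old bounds from the new ones. The theory follows, together with the lower bounds, before we draw conclusions.

## 2 SVM-2K Algorithm

The two views are feature maps $\phi_A,\phi_B$ into separable Hilbert spaces, with kernels $\kappa_A,\kappa_B$. Thresholds, when present, are absorbed by appending a constant feature. We do not assume that the features are bounded. For $\mathbf w=(\mathbf w_A,\mathbf w_B)$ write

$$f_A=\langle \mathbf w_A,\phi_A\rangle,\qquad f_B=\langle \mathbf w_B,\phi_B\rangle,\qquad f_{\mathbf w}=\tfrac12(f_A+f_B),\qquad g_{\mathbf w}=f_A-f_B .$$

The training set $S$ consists of $\ell=2m$ independent examples $(x_i,y_i)$ from a distribution $\mathcal D$, with $y_i\in\{\pm1\}$. SVM-2K solves

$$\min\ \tfrac12\|\mathbf w_A\|^2+\tfrac12\|\mathbf w_B\|^2+C^A\sum_i\xi_i^A+C^B\sum_i\xi_i^B+\lambda\sum_i\eta_i, \tag{1}$$

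where $\xi_i^{A/B}=(1-y_if_{A/B}(x_i))_+$ and $\eta_i=(|g_{\mathbf w}(x_i)|-\epsilon_0)_+$. It predicts with the sign of $f_{\mathbf w}$, and we let $\mathrm{err}(\mathbf w)=P_{\mathcal D}(yf_{\mathbf w}(x)\le0)$.

As in [5] we fix $C>0$ in advance and work in

$$\mathcal W=\{\mathbf w:\|\mathbf w_A\|\le C,\ \|\mathbf w_B\|\le C\}.$$

Let $D_S(\mathbf w)$ be the mean of $|g_{\mathbf w}|$ on $S$. Let $R_S(D)$ be the empirical Rademacher complexity on $S$ (Definition 1 below) of $\{f_{\mathbf w}:\mathbf w\in\mathcal W,\ D_S(\mathbf w)\le D\}$. In the form that can be evaluated from data, the bound of [5, Sections 4.1 and 4.2] is

$$\mathrm{err}(\mathbf w)\le\frac1{2\ell}\sum_i(\xi_i^A+\xi_i^B)+R_S(\hat D)+3\sqrt{\frac{\ln(2/\delta)}{2\ell}}, \tag{2}$$

$$\hat D=\epsilon_0+\frac1\ell\sum_i\eta_i+\frac{4C}{\ell}\sqrt{\operatorname{tr}K_A+\operatorname{tr}K_B}+6\sqrt{\frac{\ln(2/\delta)}{2\ell}},$$

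where $K_A,K_B$ are the kernel matrices. The first two terms of $\hat D$ already bound $D_S(\mathbf w)$. The other two are the allowance we wish to remove.

## 3 A worked example

Let $n=\lfloor\ell/1000\rfloor$ and $\beta=(\ln\ell)/\ell$. Draw independently a uniform label $y$, standard Gaussian vectors $z_A,z_B\in\mathbb R^n$, and a Bernoulli variable $s$ of mean $\beta$. Set

$$\phi_A=y\,(1+s/\sqrt\beta,\ z_A),\qquad \phi_B=y\,(1,\ z_B).$$

The views share a signal and have independent noise. On the rare *corrupted* points, where $s=1$, the first view exaggerates the signal. We call the other points *clean*.

Take $C=1$ and let $\mathbf w^*$ select the first coordinate in both views. With probability tending to one, $\mathbf w^*$ solves (1) with hard margins, $\epsilon_0=0$ and any $\lambda\ge0$, and the bounds behave as in Table 1. These claims are proved in Section 4.4.

| Bound | Value at $\mathbf w^*$ |
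|---|---|
| Original bound (2) | $\Omega(1)$ |
| Rademacher bound for quadratic co-regularisation, with unlimited unlabelled data | $\Omega(1)$ |
| Margin bound of [10], in either view or their concatenation | $\Omega(1)$ |
| Theorem 3 | $O(\sqrt{\ln\ell/\ell})$ |
| Theorem 5 | $O(\ln^3\ell/\ell)$ |

Table 1: Size of the bounds as $\ell\to\infty$ at a fixed confidence level.

It is tempting simply to replace $\hat D$ by $D_S(\mathbf w)$ in (2), but the resulting statement is false. Let $x$ be uniform on $\{1,\dots,\ell\}$, and take $y=1$, $\phi_A(x)=(1,4\sqrt\ell\,e_x)$, $\phi_B(x)=1$ and $C=\sqrt2$. Functions with $D_S=0$ are constant on $S$, so $R_S(0)\le2C/\sqrt\ell$. Now take $\mathbf w_B=1$ and $\mathbf w_A=(1,-\ell^{-1/2}\sum_{x\notin S}e_x)$. All slacks and disagreements vanish, yet every unseen point is misclassified and the error tends to $1/e$.

The remedy is to impose agreement on one set of points and to measure complexity on another.

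## 4 Background theory

We write $\mathbb E_T$ and $P_T$ for averages and frequencies on a sample $T$. The letter $c$ denotes an absolute constant that may change from line to line. The usual measurability conventions for suprema are assumed.

**Definition 1.** *The empirical Rademacher complexity of a class $\mathcal F$ on a sample $T=(z_1,\dots,z_N)$ is*

$$\hat R_T(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac2N\sum_{i=1}^N\sigma_if(z_i),$$

*where the $\sigma_i$ are independent uniform signs.*

For classes closed under negation this agrees with the definition in [5]. We use two standard results.

**Theorem 1** (symmetrisation and contraction, see [4, 12]). *For a class $\mathcal F$ of integrable functions and an i.i.d. sample $T$,*

$$\mathbb E\sup_{f\in\mathcal F}(\mathbb E_{\mathcal D}f-\mathbb E_Tf)\le\mathbb E\hat R_T(\mathcal F).$$

*Replacing each $f(z_i)$ in Definition 1 by $\psi_i(f(z_i))$, with $\psi_i$ 1-Lipschitz, does not increase the complexity.*

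**Theorem 2** [11]. *For vectors $a_i$ in a Hilbert space,*

$$\frac1{\sqrt2}\Big(\sum_i\|a_i\|^2\Big)^{1/2}\le\mathbb E_\sigma\Big\|\sum_i\sigma_ia_i\Big\|\le\Big(\sum_i\|a_i\|^2\Big)^{1/2}.$$

### 4.1 Analysing SVM-2K

Divide $S$ into its two halves $S_1,S_2$, and for $k\in\{1,2\}$ put $k'=3-k$. The split is used only in the analysis. The algorithm still trains on all of $S$.

**Definition 2.** *Let $D_k(\mathbf w)=\mathbb E_{S_k}|g_{\mathbf w}|$, and for $x_j\in S_k$ let $q_j=|g_{\mathbf w}(x_j)|/(mD_k(\mathbf w))$. Put*

$$\mathrm{Ent}_k(\mathbf w)=\sum_jq_j\ln(mq_j),\qquad \tilde D_k(\mathbf w)=D_k(\mathbf w)\sqrt{1+\mathrm{Ent}_k(\mathbf w)},$$

*with $\mathrm{Ent}_k=0$ if $D_k=0$. Define*

$$\mathcal W_k(D)=\{\mathbf w\in\mathcal W:D_k(\mathbf w)\le D\},\qquad R_k(D)=\hat R_{S_{k'}}\big(\{f_{\mathbf w}:\mathbf w\in\mathcal W_k(D)\}\big),$$

*and define $\tilde R_k(D)$ in the same way with $\tilde D_k$ in place of $D_k$.*

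The entropy lies in $[0,\ln m]$ and measures how unevenly the disagreement is spread. Jensen's inequality gives $\mathrm{Ent}_k\le\ln(m\sum_jq_j^2)$. Hence $\tilde D_k$ lies between the mean and the root mean square of $|g_{\mathbf w}|$ on $S_k$.

Let $\psi(t)=\min\{1,(1-t)_+\}$ and $L(\mathbf w)=\mathbb E_S\psi(yf_{\mathbf w}(x))$. By convexity of the hinge loss, $L(\mathbf w)$ is at most the slack term in (2).

**Theorem 3.** *Fix $\delta\in(0,1)$. With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*

$$\mathrm{err}(\mathbf w)\le L(\mathbf w)+R_1(D_1(\mathbf w))+R_2(D_2(\mathbf w))+12\sqrt{\frac{\ln(4/\delta)}{\ell}} .$$

*The same statement holds with $\tilde R_k,\tilde D_k$ in place of $R_k,D_k$.*

Each half acts as unlabelled data, in the sense of [3], for the other. This exchange of roles is the statistical device of cross-fitting. A different, general approach to sample dependent classes is given in [6].

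*Proof.* Condition on $S_k$ and put $T=S_{k'}$. The classes

$$\mathcal H_D=\{\psi(yf_{\mathbf w}(x)):\mathbf w\in\mathcal W_k(D)\}$$

are now fixed, and they increase with $D$. For $j\ge1$ let $I_j$ be the set of $D\ge0$ with $j-1\le\sqrt m\,\mathbb E\hat R_T(\mathcal H_D)<j$. For nonempty $I_j$ define

$$X_j=\sup_{D\in I_j}\sup_{h\in\mathcal H_D}(\mathbb E_{\mathcal D}h-\mathbb E_Th),\qquad Y_j=\inf_{D\in I_j}\hat R_T(\mathcal H_D).$$

Both are bounded monotone limits along fixed sequences in $I_j$. Hence $\sqrt m\,\mathbb EY_j\ge j-1$, and Theorem 1 gives $\sqrt m\,\mathbb EX_j\le j$.

Changing one example changes $X_j$ by at most $1/m$ and $Y_j$ by at most $2/m$. Put $t_j=\sqrt{\frac12\ln(4j(j+1)/\delta)}$. By McDiarmid's inequality, with probability at least $1-\delta/2$ we have for all $j$

$$\sqrt m\,X_j\le j+t_j,\qquad\sqrt m\,Y_j\ge j-1-2t_j .$$

Let $u=\sqrt{\frac12\ln(4/\delta)}>0.83$. Then $t_j\le u+\sqrt{\ln(j+1)}$, so

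$$\sqrt m\,(X_j-2Y_j)\le5u+2-j+5\sqrt{\ln(j+1)}\le5u+5.3\le12u .$$

Choose $j$ with $D_k(\mathbf w)\in I_j$. Contraction gives $Y_j\le R_k(D_k(\mathbf w))$, and therefore

$$\mathrm{err}(\mathbf w)\le\mathbb E_T\psi(yf_{\mathbf w})+2R_k(D_k(\mathbf w))+12u/\sqrt m .$$

Averaging over $k=1,2$ proves the claim. We used only that the classes are nested and determined by $S_k$, so the argument applies equally to $\tilde D_k$. ∎

Splitting the sample never costs more than a constant factor relative to (2).

**Proposition 1.** *Fix any $\ell$ points, arranged in pairs, and any $\mathbf w\in\mathcal W$. Send one member of each pair to each half by independent fair coins. Then*

$$\mathbb E\big[R_1(D_1(\mathbf w))+R_2(D_2(\mathbf w))\big]\le4R_S\Big(D_S(\mathbf w)+\frac{2C}\ell\sqrt{\operatorname{tr}K_A+\operatorname{tr}K_B}\Big)\le4R_S(\hat D).$$

*Proof.* Let $\Delta=\sup_{\mathbf w'\in\mathcal W}(D_2(\mathbf w')-D_1(\mathbf w'))$. If the pairs are $(x_i,x_{m+i})$, the difference inside the supremum is

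$$\frac1m\sum_{i=1}^m\sigma_i\big(|g_{\mathbf w'}(x_i)|-|g_{\mathbf w'}(x_{m+i})|\big).$$

Separate the two sums, and apply contraction and Theorem 2 with $\|\mathbf w'\|\le\sqrt2C$. This gives $\mathbb E\Delta\le\frac{4C}\ell\sqrt{\operatorname{tr}K_A+\operatorname{tr}K_B}$.

Every member of $\mathcal W_1(D)$ has $D_S\le D+\Delta/2$. Also $\hat R_{S_2}\le2\hat R_S$ for any class, by Jensen's inequality. Hence

$$R_1(D_1(\mathbf w))\le2R_S(D_1(\mathbf w)+\Delta/2).$$

The function $R_S$ is nondecreasing, and it is concave because $D_S$ is convex. Since $\mathbb ED_1(\mathbf w)=D_S(\mathbf w)$, Jensen's inequality bounds the mean of this term as required. The other half is symmetric. ∎

### 4.2 Empirical Rademacher complexity of $\mathcal W_k(D)$

In [5] the complexity is estimated by drawing random signs and solving an optimisation for each draw. We now express it through the kernel matrices. Let $K^\pm_{ab}$ be the matrix of $\kappa_A\pm\kappa_B$ with rows in $S_a$ and columns in $S_b$, and define

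$$\Psi_k(D)^2=\frac{C^2}{m^2}\sup_p\operatorname{tr}\Big[K^+_{k'k'}-K^-_{k'k}\Big(K^+_{kk}+\frac{m^2D^2}{C^2}\operatorname{diag}(p)\Big)^{\dagger}K^-_{kk'}\Big].$$

Here $\dagger$ is the pseudo-inverse and $p$ ranges over strictly positive probability vectors in $\mathbb R^m$. Uniform $p$ gives a trace of the kind found in [15]. The 1-norm is accounted for by the maximisation over $p$, which is a concave problem.

**Theorem 4.** *For every sample and every $D\ge0$,*

$$\frac{1}{\sqrt2}\Psi_k(D)\le R_k(D)\le3\sqrt{1+\ln m}\;\Psi_k(D),\qquad \tilde R_k(D)\le3\Psi_k(D).$$

*In particular, with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*

$$\mathrm{err}(\mathbf w)\le L(\mathbf w)+3\sum_{k=1}^2\Psi_k(\tilde D_k(\mathbf w))+12\sqrt{\frac{\ln(4/\delta)}\ell}. \tag{3}$$

The proof uses the familiar description of the 1-norm ball as a union of ellipsoids. Factors of the form $\sqrt{\ln m}$ for subspaces of $L_1$ are also familiar from the theory of $K$-convexity [14].

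*Proof.* Let $U$ have rows $u(x)=(\phi_A(x),\phi_B(x))$ for $x\in S_{k'}$. Let $V$ have rows $(\phi_A(x),-\phi_B(x))$ for $x\in S_k$. Then $U\mathbf w$ lists the values of $2f_{\mathbf w}$, and $V\mathbf w$ lists those of $g_{\mathbf w}$. Moreover

$$UU^\top=K^+_{k'k'},\qquad UV^\top=K^-_{k'k},\qquad VV^\top=K^+_{kk}.$$

By the ridge regression formula, $C^2$ times the trace in the definition of $\Psi_k$ equals

$$\min_H\Big[C^2\|U-HV\|_F^2+m^2D^2\sum_jp_j\|H_j\|^2\Big],$$

where $H$ is an $m\times m$ matrix with columns $H_j$. This is concave and nonnegative on the closed simplex, so including the boundary does not change its supremum. The minimax theorem gives

$$m^2\Psi_k(D)^2=\inf_H\Big[C^2\|U-HV\|_F^2+m^2D^2\max_j\|H_j\|^2\Big]. \tag{4}$$

*Lower bound.* Let $D>0$ and $M=C^{-2}I+V^\top\operatorname{diag}(m^2D^2p)^{-1}V$. If $\mathbf w^\top M\mathbf w\le1$, then $\|\mathbf w\|\le C$ and

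$$\sum_j|g_{\mathbf w}(x_j)|\le\Big(\sum_jg_{\mathbf w}(x_j)^2/p_j\Big)^{1/2}\le mD .$$

This ellipsoid therefore lies in $\mathcal W_k(D)$, and Theorem 2 yields

$$mR_k(D)\ge\mathbb E\|M^{-1/2}U^\top\sigma\|\ge\sqrt{\tfrac12\operatorname{tr}(UM^{-1}U^\top)} .$$

By the Woodbury identity the last trace is $C^2$ times the one defining $\Psi_k$. Now take the supremum over $p$. For $D=0$ use the ball of radius $C$ in $\ker V$ instead.

*Upper bounds.* Fix $H$, and put $\zeta=H^\top\sigma$ and $s=\max_j\|H_j\|$. We have

$$\sigma^\top U\mathbf w=\sigma^\top(U-HV)\mathbf w+\sum_j\zeta_jg_{\mathbf w}(x_j).$$

The supremum of the first term over $\mathcal W$ has mean at most $\sqrt2C\|U-HV\|_F$. The second term vanishes if $s=0$.

Otherwise let $Y=\frac1m\sum_j\exp(\zeta_j^2/4s^2)\ge1$. Each $\zeta_j$ is subgaussian with parameter $s$, so $\mathbb EY\le\sqrt2$. The variational inequality for relative entropy gives

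$$\sum_jq_j\zeta_j^2\le4s^2\big(\mathrm{Ent}_k(\mathbf w)+\ln Y\big).$$

Thus, whenever $\tilde D_k(\mathbf w)\le D$,

$$\sum_j\zeta_jg_{\mathbf w}(x_j)\le2msD_k(\mathbf w)\sqrt{\mathrm{Ent}_k(\mathbf w)+\ln Y}\le2msD\sqrt{1+\ln Y}.$$

Taking expectations,

$$m\tilde R_k(D)\le\sqrt2\,C\|U-HV\|_F+2\sqrt{1+\ln\sqrt2}\;mDs .$$

Since $2+4(1+\ln\sqrt2)<9$, the Cauchy–Schwarz inequality and (4) give $\tilde R_k(D)\le3\Psi_k(D)$.

Finally $R_k(D)\le\tilde R_k(D\sqrt{1+\ln m})$, and (4) shows that $\Psi_k(aD)\le a\Psi_k(D)$ for $a\ge1$. This gives the upper bound on $R_k$, and (3) follows from Theorem 3. ∎

### 4.3 Fast rates from agreement

Margin bounds depend on how large the functions in the class can be at a point. Agreement reduces this quantity to

$$\rho_k(x,D)=\sup\{|f_{\mathbf w'}(x)|:\mathbf w'\in\mathcal W_k(D)\},$$

which can be computed by a convex program. It is nondecreasing in $D$, and rescaling $\mathbf w'$ shows that

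$$\rho_k(x,aD)\le a\rho_k(x,D)\qquad(a\ge1). \tag{5}$$

For $\mathbf w\in\mathcal W$ and $r\ge1$, let $\tau(\mathbf w,r)$ be the fraction of training examples for which

$$y_if_{\mathbf w}(x_i)<1\qquad\text{or}\qquad\rho_k(x_i,\tilde D_k(\mathbf w))>r,$$

where $S_k$ is the half that does not contain the $i$th example.

**Theorem 5.** *Fix $\delta\in(0,1)$. With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ and every integer $r\ge1$ satisfy*

$$\mathrm{err}(\mathbf w)\le\tau+c\left(\sqrt{\frac{\tau\,\big(r^2\ln(e/\tau)+\ln(e/\delta)\big)}\ell}+\frac{r^2\ln(e+\ell/r^2)+\ln(e/\delta)}\ell\right),$$

*where $\tau=\tau(\mathbf w,r)$ and the square root is zero if $\tau=0$.*

If both feature maps have norm at most $R$, then $r=\lceil CR\rceil$ makes $\tau$ the ordinary margin error. We then recover the bound of [10] for a given margin. In the example of Section 3, by contrast, the features have norm of order $\sqrt\ell$ while $r$ can be taken of order $\ln\ell$.

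The proof has two steps. Given a probability measure $Q$, an *$(\varepsilon,\nu)$-cover* of a class $\mathcal T$ is a set of functions that contains, for each $t\in\mathcal T$, some $s$ with $Q(|t-s|>\varepsilon)\le\nu$. We say that $\mathcal T$ has *size* $d\ge1$ if, for every finitely supported $Q$ and all $\varepsilon,\nu\in(0,1]$, it has such a cover with at most $\exp(d\ln(e/\nu)/\varepsilon^2)$ members.

The first step is a chaining argument. Alon, Hanneke, Moran and Waknine [1] likewise align successive covers so that they become close, in their work on additive uniform convergence. We need a relative form.

**Lemma 1.** *Let $\mathcal T$ have size $d$ and let $T$ be an i.i.d. sample of $m$ points. With probability at least $1-\delta$, every $t\in\mathcal T$ satisfies, with $\tau=P_T(t<1)$,*

$$P_{\mathcal D}(t\le0)\le\tau+c\left(\sqrt{\frac{\tau(d\ln(e/\tau)+\ln(e/\delta))}m}+\frac{d\ln(e+m/d)+\ln(e/\delta)}m\right).$$

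*Proof.* We may assume $d\le m$. Draw a second sample $T'$, pair its points with those of $T$, and condition on the unordered pairs. The empirical measure $Q$ of all $2m$ points is then fixed, and the only randomness is an independent swap in each pair.

*The chain.* Let $J=\lceil\log_2(m/d)\rceil$ and $\nu_j=2^{-j}$. Fix a starting level $0\le i\le J$. For $i\le j\le J$ put $n_j=j-i+1$ and $\varepsilon_j=1/(8n_j^2)$, and let $s_j$ approximate $t$ in a fixed $(\varepsilon_j,\nu_j)$-cover. Set

$$\alpha_i=0,\qquad\alpha_j=\alpha_{j-1}+\varepsilon_{j-1}+\varepsilon_j ,$$

so that $\alpha_j+\varepsilon_j\le\pi^2/24<1/2$. Define binary functions by

$$b_j=\begin{cases}1&\text{where }s_j\le\frac12-\alpha_j,\\ 0&\text{where }s_j>\frac12+\alpha_j,\\ b_{j-1}&\text{elsewhere.}\end{cases}$$

The last case does not occur for $j=i$. Wherever $|t-s_j|\le\varepsilon_j$, and hence outside a set of $Q$-measure at most $\nu_j$,

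$$\mathbf 1\{t\le0\}\le b_j\le\mathbf 1\{t<1\}. \tag{6}$$

If $b_{j-1}=0$ and $b_j=1$ at a point, then $s_{j-1}>\frac12-\alpha_{j-1}$ and $s_j\le\frac12-\alpha_j$. Thus $|s_j-s_{j-1}|>\varepsilon_{j-1}+\varepsilon_j$, and one of the two approximations fails there. The opposite change is treated in the same way. Hence

$$Q(b_j\ne b_{j-1})\le3\nu_j . \tag{7}$$

*Deviations.* Put $a_i=b_i$, and $a_j=b_j-b_{j-1}$ for $j>i$. The function $a_j$ is determined by $s_i,\dots,s_j$. As $t$ varies it therefore ranges over at most $\exp(64d(i+1)n_j^6)$ functions. For any fixed function $a$, Hoeffding's inequality for the swaps gives

$$P\Big((\mathbb E_{T'}-\mathbb E_T)a>\sqrt{8u\,\mathbb E_Qa^2/m}\Big)\le e^{-u}.$$

Take $u=64d(i+1)n_j^6+i+n_j+2+\ln(1/\delta)$, and put $A_i=(d(i+1)+\ln(e/\delta))/m$. With probability at least $1-\delta/2$, for all $i$, $j$ and $t$,

$$(\mathbb E_{T'}-\mathbb E_T)a_j\le c\,n_j^3\sqrt{A_i\,\mathbb E_Qa_j^2}.$$

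By (7) the terms with $j>i$ sum to at most $c\sqrt{\nu_iA_i}$. For $j=i$, (6) gives

$$\mathbb E_Qb_i\le\tau+2\nu_i+\tfrac12(\mathbb E_{T'}-\mathbb E_T)b_i .$$

Solving the resulting quadratic inequality bounds this term by $c(\sqrt{(\tau+\nu_i)A_i}+A_i)$. Summing along the chain and using (6) at level $J$, we obtain

$$P_{T'}(t\le0)\le\tau+4\nu_J+c\Big(\sqrt{(\tau+\nu_i)A_i}+A_i\Big).$$

If $\tau\ge\nu_J$, choose the least $i$ with $\nu_i\le\tau$, so that $i+1\le c\ln(e/\tau)$. Otherwise choose $i=J$. Both $\nu_J$ and $A_i$ are at most

$$A_J\le c\,\frac{d\ln(e+m/d)+\ln(e/\delta)}m .$$

This proves the stated inequality with $P_{T'}$ in place of $P_{\mathcal D}$, with failure probability at most $\delta/2$.

*Removing the second sample.* A binomial variable is at least its mean minus one with probability at least $1/2$ [8]. Suppose that, given $T$, some $t$ has $P_{\mathcal D}(t\le0)$ exceeding the bound by more than $1/m$. Then $P_{T'}(t\le0)$ exceeds the bound with conditional probability at least $1/2$. Such samples $T$ therefore have probability at most $\delta$, and the extra $1/m$ is absorbed into $c$. ∎

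The second step shows that the size of the SVM-2K class is governed by $r$ alone, whatever the norms of the features.

**Lemma 2.** *Fix $S_k$ and $r\ge1$. The functions*

$$t_{\mathbf w}(x,y)=yf_{\mathbf w}(x)\,\mathbf 1\{\rho_k(x,\tilde D_k(\mathbf w))\le r\},\qquad\mathbf w\in\mathcal W,$$

*form a class of size $cr^2$.*

We split each function into two parts. One is covered by the Gaussian shift argument used for the dual Sudakov inequality [12]. The other is covered by Maurey's sampling method, with an entropy cost as in [9].

*Proof.* Fix $Q,\varepsilon,\nu$ and put $\Lambda=\ln(4/\nu)$. All points below lie in the support of $Q$.

*A covering principle.* Let $s_\theta$ be a family of functions and $\mu_0$ a distribution on $\theta$. Suppose each member $t$ of some class has a distribution $\mu_t$ with $\mathrm{KL}(\mu_t\|\mu_0)\le K$, under which $|s_\theta-t|>\varepsilon$ has probability at most $\nu/2$ at each point. Then the class has a $(2\varepsilon,2\nu)$-cover with at most $4e^{2K}$ members.

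Indeed, Markov's inequality shows that $G_t=\{\theta:Q(|s_\theta-t|>\varepsilon)\le\nu\}$ has $\mu_t(G_t)\ge1/2$. Data processing gives $K\ge\frac12\ln(1/\mu_0(G_t))-\ln2$, so $\mu_0(G_t)\ge e^{-2K}/4$. A maximal family of functions $t$ with disjoint sets $G_t$ is the required cover.

*Fixing the level of disagreement.* The sets $X_{\mathbf w}=\{x:\rho_k(x,\tilde D_k(\mathbf w))\le r\}$ are nested. Divide $\mathcal W$ into at most $1+1/\nu$ groups according to $\lfloor Q(X_{\mathbf w})/\nu\rfloor$. Within one group, let $X$ be the smallest of the finitely many sets $X_{\mathbf w}$, and let $D<\infty$ be the supremum of $\tilde D_k(\mathbf w)$.

Then $Q(X_{\mathbf w}\setminus X)\le\nu$ throughout the group, and (5) gives $\rho_k(x,D)\le r$ on $X$. It suffices to cover the functions $f_{\mathbf w}$ on $X$ and to multiply the approximations by $y\mathbf 1_X$.

*Decomposition.* With $u(x)$ and $V$ as in the proof of Theorem 4,

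$$2\rho_k(x,D)=\sup_{\mathbf w'\in\mathcal W}\ \inf_{h\in\mathbb R^m}\big[\langle\mathbf w',u(x)-V^\top h\rangle+mD\|h\|_\infty\big].$$

The set $\mathcal W$ is convex and weakly compact, so the minimax theorem lets us exchange the supremum and infimum. It also contains the ball of radius $C$. Put $B=4r$. For each $x\in X$ there is therefore a vector $h(x)$ such that $a(x)=u(x)-V^\top h(x)$ satisfies

$$C\|a(x)\|+mD\|h(x)\|_\infty\le B .$$

For every $\mathbf w$ in the group,

$$2f_{\mathbf w}(x)=\langle\mathbf w,a(x)\rangle+\sum_jh_j(x)g_{\mathbf w}(x_j). \tag{8}$$

*The first term of (8).* Project $\mathbf w$ onto the span of the vectors $a(x)$, and add isotropic Gaussian noise of variance $C^2\varepsilon^2/(2B^2\Lambda)$ per coordinate. At each point the value changes by more than $\varepsilon$ with probability at most $2e^{-\Lambda}=\nu/2$. The divergence from the centred Gaussian is at most $2B^2\Lambda/\varepsilon^2$, so the covering principle applies.

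*The second term of (8).* This vanishes if $D_k(\mathbf w)=0$. Otherwise put $\gamma=D_k(\mathbf w)/D$, so that $\gamma^2(1+\mathrm{Ent}_k(\mathbf w))\le1$. The term equals

$$\gamma\sum_jq_j\operatorname{sign}(g_{\mathbf w}(x_j))\,\bar h_j(x),\qquad\text{where }\bar h=mDh\text{ and }|\bar h_j|\le B .$$

Round $\gamma$ down to a multiple $\gamma'$ of $\varepsilon/B$, which changes the term by at most $\varepsilon$. Treat each of the at most $1+B/\varepsilon$ values of $\gamma'$ separately. The value zero needs only the zero function.

For $\gamma'>0$, replace the sum by an average over

$$N=\lceil2\gamma'^2B^2\Lambda/\varepsilon^2\rceil\le3\gamma'^2B^2\Lambda/\varepsilon^2$$

independent indices drawn from $q$, each carrying its sign. By Hoeffding's inequality, the error at each point exceeds $\varepsilon$ with probability at most $\nu/2$. The divergence from uniformly drawn signed indices is

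$$N(\mathrm{Ent}_k(\mathbf w)+\ln2)\le3B^2\Lambda/\varepsilon^2 ,$$

so the principle applies again.

Add the two covers and take the union over $\gamma'$ and over the groups. The result is a $(5\varepsilon,5\nu)$-cover with at most $\exp(cr^2\Lambda/\varepsilon^2)$ members. Rescaling $\varepsilon$ and $\nu$ completes the proof. ∎

*Proof of Theorem 5.* For each $k$ and $r$, condition on $S_k$. Apply Lemma 1 on $S_{k'}$ to the class of Lemma 2, with failure probability $2^{-r-1}\delta$. These probabilities sum to $\delta$, and the extra $(r+1)\ln2$ is absorbed by the terms in $r^2$.

We have $\mathrm{err}(\mathbf w)\le P_{\mathcal D}(t_{\mathbf w}\le0)$, and the two frequencies $P_{S_{k'}}(t_{\mathbf w}<1)$ average to $\tau(\mathbf w,r)$. The bound of Lemma 1 is concave in $\tau$, so averaging over $k$ gives the result. ∎

### 4.4 Examples and lower bounds

We first prove the claims of Section 3. Write $\mathbf w_A=(a,\theta_A)$, $\mathbf w_B=(b,\theta_B)$, $\theta=(\theta_A,\theta_B)$ and $z=(z_A,-z_B)$, so that

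$$yg_{\mathbf w}=a-b+\langle\theta,z\rangle+as/\sqrt\beta .$$

Standard binomial and Gaussian estimates show that, with probability tending to one, the following hold in each half.

- The number of corrupted points lies between $m\beta/2$ and $2m\beta$.
- Every $z_A$ and $z_B$ has squared norm between $n/2$ and $2n$.
- The matrix of the vectors $z$ has operator norm at most $2\sqrt m$.
- The mean of $z$ over the clean points has norm at most $1/10$.

With probability tending to one, the $N\ge\ell/3$ clean points of each half also satisfy

$$\frac1N\sum_i|\alpha+\langle\theta,z_i\rangle|\ge\tfrac14\|(\alpha,\theta)\|\qquad\text{for all }\alpha,\theta. \tag{9}$$

To see this, note that for a unit vector $(\alpha,\theta)$ the expectation of the left side is at least $\max\{|\alpha|,\sqrt{2/\pi}\|\theta\|\}\ge1/2$. By Theorems 1 and 2, the largest shortfall from the expectation has mean at most $2\sqrt{(2n+1)/N}\le1/5$. This shortfall is an $N^{-1/2}$-Lipschitz function of the Gaussian data, so Gaussian concentration gives (9).

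*The solution.* By (9) and the bound on the mean of $z$, every nonzero linear form in $z$ takes both signs on the clean points. Hard margins therefore force $a,b\ge1$, so $\mathbf w^*$ has the least feasible norm.

Put $\omega=\|(a-b,\theta)\|$. The clean points contribute at least $\ell\omega/6$ to the total disagreement. Each of the $O(\ln\ell)$ corrupted points contributes at least $\beta^{-1/2}-\omega\sqrt{1+4n}$. For large $\ell$ it follows that $\mathbf w^*$ also has the least feasible disagreement, and so it solves (1).

*The new bounds.* By (9), members of $\mathcal W_k(D)$ have $\|\theta\|\le6D$. Theorem 2 then gives $R_k(D)\le c(\ell^{-1/2}+D)$. Since $L(\mathbf w^*)=0$ and $D_k(\mathbf w^*)\le2\sqrt\beta$, Theorem 3 gives $O(\sqrt{\ln\ell/\ell})$.

At clean training points $\rho_k(x,D)\le1+6D\sqrt n$. Also $\tilde D_k(\mathbf w^*)=O(\ln\ell/\sqrt\ell)$. Hence $\tau(\mathbf w^*,r)\le2\beta$ for some $r=O(\ln\ell)$, and Theorem 5 gives $O(\ln^3\ell/\ell)$.

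*The earlier bounds.* Consider the ball $\{a=b=0,\ \|\theta\|\le1/20\}$. By Theorem 2 its complexity on $S$ is at least $\frac1{20}\sqrt{n/(2\ell)}=\Omega(1)$. Its members have root mean square disagreement at most $1/10$, both on $S$ and under $\mathcal D$. Since $\hat D\ge4\sqrt{n/\ell}>1/10$, the class in (2) contains this ball.

The mean square disagreement of $\mathbf w^*$ is $1$ under $\mathcal D$ and at least $1/2$ on $S$. So any class that contains $\mathbf w^*$, and is defined by upper bounds on nonnegative combinations of the squared norms and the mean square disagreement, also contains the ball. Finally, the squared ratio of radius to margin is $\Omega(\ell)$ in each view and in their concatenation. This completes Table 1.

We now turn to lower bounds. The dependence of Theorem 5 on $\tau$, $r$ and $\ell$ is already optimal for two identical views. We use the result of [7] as stated in [10, Theorem 1]. For a large constant $c_0$, any $c_0\ell^{-1/2}<\gamma<1/c_0$ and any $\tau\in[0,1]$, it provides a distribution on the unit ball with the following property. With constant probability, some unit vector has $\gamma$-margin error at most $\tau$, and its true error exceeds its margin error by

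$$\Omega\left(\sqrt{\frac{\tau\ln(e/\tau)}{\gamma^2\ell}}+\frac{\ln(\gamma^2\ell)}{\gamma^2\ell}\right).$$

Scaling this vector by $1/\gamma$ and using it in both views matches Theorem 5 with $C=r=1/\gamma$.

It remains to show that the entropy factor, which is specific to two views, is necessary.

**Proposition 2.** *Let $C=1$. For every sufficiently large $n$ and every even $\ell\ge n^2$, there is a distribution for which the following holds with probability at least $1/3$. Some $\mathbf w\in\mathcal W$ has, for both $k$ and all $x$,*

$$\ln n\le\mathrm{Ent}_k(\mathbf w)\le\ln(4n),\qquad\rho_k(x,D_k(\mathbf w))\le3,\qquad\Psi_k(D_k(\mathbf w))\le6/\sqrt m,$$

*while $L(\mathbf w)=P_S(yf_{\mathbf w}<1)$ and*

$$\mathrm{err}(\mathbf w)\ge L(\mathbf w)+\sqrt{\frac{\ln n}{8\ell}} .$$

*Proof.* With probability $1/2$ let $\phi_A=\phi_B=z$ be uniform on $\{\pm1\}^n$, with an independent uniform label. Otherwise let $\phi_A=-\phi_B=e_j$ for a uniform $j\le n$, with label $-1$. By Chernoff's bound, with probability $1-o(1)$ as $n\to\infty$, each $j$ occurs between $m/(4n)$ and $3m/(4n)$ times in each half.

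On this event consider $\mathbf w^j=(e_j,e_j)$. Its disagreement is $2$ on the copies of $e_j$ and zero elsewhere. This gives the entropy bounds and $D_k(\mathbf w^j)\le3/(2n)$.

Every $\mathbf w'\in\mathcal W_k(3/(2n))$ has $\|\mathbf w'_A+\mathbf w'_B\|_1\le6$. Hence $|f_{\mathbf w'}|\le3$ on points of the first kind, while $|f_{\mathbf w'}|\le1$ on the others. The ellipsoids in the proof of Theorem 4 lie in $\mathcal W_k(D)$, so $u(x)^\top M^{-1}u(x)\le4\rho_k(x,D)^2$. Summing over $S_{k'}$ gives the bound on $\Psi_k$.

Each $\mathbf w^j$ has error $3/4$, and its margins lie in $\{0,\pm1\}$. With probability at least $1/2$ there are $N\ge\ell/2$ training points of the first kind. Let $Z_j$ be the sum of $yz_j$ over these points. Then

$$L(\mathbf w^j)=1-\frac{N+Z_j}{2\ell}\le\frac34-\frac{Z_j}{2\ell}.$$

Given $N$, the $Z_j$ are independent sums of $N$ uniform signs. Since $N\ge n^2/2$, the Berry–Esseen theorem gives $P(Z_j\ge\sqrt{N\ln n})\ge n^{-2/3}$ for large $n$. With probability $1-o(1)$ some $j$ reaches this value, and $\mathbf w^j$ is the required vector. ∎

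Suppose that $\sqrt{1+\mathrm{Ent}_k}$ in Definition 2 were replaced by $F(\mathrm{Ent}_k)$, where $F\ge1$ and $F(t)=o(\sqrt t)$. Take $\ell=n^2$ with $n$ even, and $\delta=1/4$. By (4) and (5), both (3) and Theorem 5 would then bound the gap in Proposition 2 by $o(\sqrt{\ln n/\ell})$, which is a contradiction.

For the same parameters, Theorem 3 and Proposition 2 show that on some samples $R_k(D)=\Omega(\sqrt{\ln m/m})$ while $\Psi_k(D)\le6/\sqrt m$. The factor $\sqrt{1+\ln m}$ in Theorem 4 is therefore also of the right order.

## 5 Conclusions

Agreement between two views on the training set is enough to certify generalisation, without a separate estimate of the true disagreement and without unlabelled data. The resulting bound is never worse than the original SVM-2K bound by more than a constant factor, on average over the split. It can tend to zero when the original does not.

We have also described the effect of the 1-norm constraint by a reweighted trace of the kernel matrices, and shown that it gives the optimal form of margin bound with a reduced radius. In both results the cost of the 1-norm is the square root of the entropy of the observed disagreement, and this cost cannot be avoided. The lower bounds concern guarantees that hold uniformly over $\mathcal W$, as the original theorem does. We have not optimised the numerical constants. For bounds on voting classifiers analogous to those of [10], which bear on the second term of (8) taken alone, see [2].
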